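# How Many Coefficients Can a Tensor Quadratic Inference Function Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TensorQIF estimator of Chen et al. (2022) is known to be consistent and asymptotically normal when the number $N$ of tensor coefficients is fixed and the number $m$ of subjects grows. We determine how fast $N$ may grow. In sub-Gaussian linear models, every global minimizer is consistent and asymptotically normal with the efficient variance if $N\le c\,m^{2/3}$. The normal approximation has a deterministic center, which is the true tensor when the errors or the covariates are symmetric. The range is sharp up to the constant: in a well-conditioned model with Gaussian errors, the estimator is inconsistent once $N\ge 2m^{2/3}$. A bound on the fitted linear predictors removes the spurious minima responsible for this failure. With that bound, the normal approximation holds for general links and for $N$ nearly proportional to $m$.

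**Keywords** *continuous updating; diverging dimension; longitudinal data; tensors*

## 1 Introduction

Longitudinal imaging studies record an array for each subject at each visit. A regression on the current array and several earlier ones has a coefficient tensor whose size $N$ is the product of the mode lengths, so $N$ is seldom small compared with the number $m$ of subjects. For such data Chen et al. (2022) introduced TensorQIF, which adds a latent slice penalty to the quadratic inference function (QIF) of Qu et al. (2000). Their Theorem 1 gives consistency and asymptotic normality for fixed $N$, fixed penalties and a compact parameter space.

Existing extensions to growing dimension require $N$ to be a small power of $m$. The penalized QIF theories of Cho and Qu (2013) and Wang et al. (2014) concern local minimizers with $N$ below $m^{1/4}$. QIF is a continuously updated moment estimator (Hansen et al., 1996), and the normality condition of Chang et al. (2015) for this family becomes $N^5=o(m)$ here. With a fixed number of parameters, Newey and Windmeijer (2009) allow $o(m^{1/2})$ moments for consistency and $o(m^{1/3})$ for normality. Fang et al. (2020) reach higher dimensions with a different estimator under entrywise sparsity.

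More is known about roots of estimating equations. Lin et al. (2024) prove normality around a deterministic bias for $N$ below $m^{2/3}$, assuming that the root is consistent. That assumption is the main difficulty for QIF, whose objective is bounded and nonconvex. Moreira et al. (2026) show that local and global minimization of such objectives can give substantially different answers.

We study the global minimizer. Theorems 1 and 2 show that its critical dimension in linear models is of order $m^{2/3}$, with no logarithmic gap. The obstruction is global: a well-behaved stationary point exists until $N$ is nearly $m$, but a distant point can have a smaller objective. Theorem 3 shows that bounding the linear predictors removes the obstruction. The true tensor need not be sparse or have a unique latent decomposition. In exchange, we assume lighter tails than the fixed-dimensional theory does.

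We use the saddle-point form of continuous updating from Newey and Smith (2004). The local analysis uses the leave-one-out method developed for convex regression by El Karoui et al. (2013) and Lei et al. (2018); see also Louart (2026).

## 2 Method

**Notations.** We identify $\mathcal W\in\mathbb R^{d_1\times\cdots\times d_K}$ with $w=\mathrm{vect}(\mathcal W)\in\mathbb R^N$ and put $\gamma=N/m$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-D})$ for every $D$, uniformly over the deterministic indices and vectors involved.

### 2.1 The Extended Score

Subject $i$ has a response $y_i\in\mathbb R^n$ and a design $X_i\in\mathbb R^{n\times N}$, whose rows are the vectorized covariate tensors, including any lags. Let $\mu$ be the inverse link, $A(\eta)$ the diagonal matrix of model variances, and $M_1,\dots,M_d$ the basis matrices. The numbers $n,d$ and the matrices $M_j$ are fixed. The extended score is
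$$g^{(i)}(w)=(I_d\otimes X_i)^\top\psi_i(X_iw),$$
where the $j$th block of $\psi_i(\eta)$ is
$$\mathrm{diag}(\mu'(\eta))A(\eta)^{-1/2}M_jA(\eta)^{-1/2}(y_i-\mu(\eta)).$$
We assume $\psi_i$ is $C^3$ on $\mathbb R^n$. Write $g_m=m^{-1}\sum_i g^{(i)}$ and $\mathbf C_m=m^{-1}\sum_i g^{(i)}g^{(i)\top}$.

### 2.2 The Penalized Objective

The rescaled QIF is
$$\widetilde Q(w)=g_m(w)^\top\mathbf C_m(w)^{+}g_m(w)=\max_\theta\mathcal L(w,\theta),\qquad \mathcal L(w,\theta)=2\theta^\top g_m(w)-\theta^\top\mathbf C_m(w)\theta. \tag{1}$$
Here $+$ denotes the Moore–Penrose inverse. The second form shows that $\widetilde Q$ is lower semicontinuous. The latent penalty is
$$R(w)=\inf_{\mathcal W_1+\cdots+\mathcal W_K=\mathcal W}\ \sum_{k=1}^K\lambda_k\sum_{j=1}^{d_k}\|(\mathcal W_k)^{(j)}_{(k)}\|_F,$$
where $(\cdot)^{(j)}_{(k)}$ is the $j$th slice along mode $k$. It is a seminorm. Placing all of $\mathcal W$ in one component shows that it is Lipschitz with constant
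$$\Lambda=\min_k\lambda_k\sqrt{d_k}.$$
A *TensorQIF estimator over $\Omega$* is any global minimizer $\hat w$ of $m\widetilde Q+R$ on $\Omega$. Problem (12) of Chen et al. (2022) is the case $\Omega=\mathbb R^N$.

## 3 Asymptotic Analysis

The distribution of the data and the true coefficient $w^*$ may depend on $m$. Define
$$\mathbf C_0=\mathbb E\mathbf C_m(w^*),\quad \mathbf J_0=\mathbb E\nabla g_m(w^*),\quad \Sigma=(\mathbf J_0^\top\mathbf C_0^{-1}\mathbf J_0)^{-1},\quad \xi=-\Sigma\mathbf J_0^\top\mathbf C_0^{-1}g_m(w^*).$$
Thus $\Sigma$ is the efficient covariance in the theorem of Chen et al. Let $\hat\Sigma$ be its sample version at $\hat w$. The regularity conditions involve a sequence $L=L_m\ge\log m$.

1. The subjects are i.i.d., $\mathbb Eg^{(i)}(w^*)=0$, $\mathbf C_0\succeq I/L$ and $\mathbf J_0^\top\mathbf J_0\succeq I/L$.
2. $\mathbb E\exp(|X_iv|^2/L^2)\le2$ for every unit vector $v$.
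3. W.o.p., $\psi_i$ and its first three derivatives are bounded by $L$ on the unit ball about $X_iw^*$. Also $\mathbb E(|\psi_i|+\|\nabla\psi_i\|)^8\le L$ at $X_iw^*$.

We write $U\lesssim V$ if $U\le L^CV$ w.o.p., where $C$ depends only on $n$ and $d$. Throughout, $m$ is large and
$$NL^{C_*}\le m \tag{2}$$
for a sufficiently large $C_*=C_*(n,d)$. Every factor $L^C\gamma^{1/4}$ below therefore tends to zero.

We begin with a standard uniform bound.

**Lemma 1.** *Let $f_i$ be i.i.d. real random functions on a deterministic subset of $\mathbb R^{CN}$ with diameter at most $m^C$. Suppose each $f_i(x)$ has sub-exponential norm at most $L^C$. Suppose also that the Lipschitz constant of $f_i$ is at most $m^C$, both in expectation and w.o.p. Then*
$$\sup_x\Big|\frac1m\sum_if_i(x)-\mathbb Ef_1(x)\Big|\lesssim\sqrt\gamma .$$

The next lemma supplies the stationary point with which all other points will be compared.

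**Lemma 2.** *Under Conditions 1–3 and (2), there are a random pair $(\tilde w,\tilde\theta)$ and a deterministic vector $\delta_m$, with $|\delta_m|\lesssim\gamma$, such that $\nabla\mathcal L(\tilde w,\tilde\theta)=0$ w.o.p. and*
$$|\tilde w-w^*|+|\tilde\theta|+\max_i\big(|X_i(\tilde w-w^*)|+|(I_d\otimes X_i)\tilde\theta|\big)\lesssim\sqrt\gamma. \tag{3}$$
*For every deterministic unit vector $\alpha$,*
$$|\alpha^\top(\tilde w-w^*-\delta_m-\xi)|\lesssim\sqrt N/m. \tag{4}$$

### 3.1 Linear Models

A *regular linear model* has the identity link, $A\equiv I$, $M_1=I$ and i.i.d. subjects with $y_i=X_iw^*+s_i$ and $\mathbb Eg^{(i)}(w^*)=0$. In addition, for a constant $\sigma\ge1$ and all unit vectors $v$,
$$\mathbb Ee^{|X_iv|^2/\sigma^2}\le2,\qquad \mathbb Ee^{|s_i|^2/\sigma^2}\le2,\qquad \mathbb EX_i^\top X_i\succeq I/\sigma,\qquad\mathbf C_0\succeq I/\sigma .$$
Conditions 1–3 then hold with $L$ a constant multiple of $\log m$.

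**Theorem 1.** *There is a constant $c_\sigma>0$, depending only on $\sigma$ and the basis matrices, with the following property. In a regular linear model, suppose*
$$N\le c_\sigma m^{2/3},\qquad\Lambda\le\sqrt m,\qquad R(w^*)\le m^{2/3}.$$
*Let $\Omega$ be any closed set containing the ball of radius $1/\sigma$ about $w^*$. Then a TensorQIF estimator over $\Omega$ exists w.o.p. Every such estimator satisfies, for each deterministic unit vector $\alpha$,*
$$|\hat w-w^*|+\|\hat\Sigma-\Sigma\|\lesssim\sqrt{N/m}, \tag{5}$$
$$|\alpha^\top(\hat w-w^*-\delta_m-\xi)|\lesssim(\sqrt N+\Lambda)/m, \tag{6}$$
$$\sup_x\left|\mathbb P\left(\frac{\sqrt m\,\alpha^\top(\hat w-w^*-\delta_m)}{\sqrt{\alpha^\top\Sigma\alpha}}\le x\right)-\Phi(x)\right|\lesssim\frac{\sqrt N+\Lambda}{\sqrt m}, \tag{7}$$
*where $\Phi$ is the standard normal distribution function. If $(X_i,s_i)$ has the same law as $(X_i,-s_i)$ or as $(-X_i,s_i)$, then $\delta_m=0$.*

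**Remark 1.** If $K\ge2$, the $\lambda_k$ are fixed and the entries of $w^*$ are bounded, then both penalty conditions hold and the bound in (7) tends to zero. With Gaussian errors independent of the design, the conclusion of Chen et al. therefore holds for every contrast throughout $N\le c_\sigma m^{2/3}$.

**Remark 2.** Without symmetry, $\delta_m$ is negligible when $N\le\sqrt m/(\log m)^C$. It cannot be dropped in general. The Appendix gives a regular linear model in which one coordinate of $\delta_m$ has exact order $N/m$. This is the third-moment bias described by Newey and Smith (2004).

### 3.2 Sharpness of the Dimension

Take two visits, no lags, and the exchangeable basis $M_1=I$, $M_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let $N=5k$ and $p=4k$. Draw independently
$$a_i\sim\mathcal N(0,I_p),\quad b_i^0,c_i^0\sim\mathcal N(0,I_k),\quad \epsilon_i\sim\mathrm{Bernoulli}(1/2),\quad s_i\sim\mathcal N(0,I_2).$$
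Set
$$b_i=\sqrt2\epsilon_ib_i^0,\qquad c_i=\sqrt2\epsilon_ic_i^0,\qquad X_i=\begin{pmatrix}a_i^\top&c_i^\top\\0&b_i^\top\end{pmatrix},\qquad y_i=X_iw^*+s_i. \tag{8}$$
With $\mathbf D=\mathrm{diag}(I_p,2I_k)$, we have $\mathbf C_0=\mathrm{diag}(\mathbf D,\mathbf D)$ and $\mathbf J_0=-(\mathbf D,0)^\top$. So (8) is a regular linear model with an absolute constant $\sigma$, and $\delta_m=0$.

**Theorem 2.** *There is an absolute constant $r>0$ with the following property. In model (8), let $|w^*|\le1$, let the penalty parameters be fixed, and suppose*
$$2m^{2/3}\le N\le m^{1-\varepsilon}$$
*for some fixed $\varepsilon>0$. Let $\Omega$ contain the ball of radius $2m^{1/4}$ about $w^*$, as $\mathbb R^N$ does. Then, with probability tending to one, no TensorQIF estimator over $\Omega$ lies within distance $r$ of $w^*$.*

Minimizers exist if $\Omega$ is compact, or if $\Omega$ is closed and all penalty parameters are positive. They are then inconsistent.

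The proof constructs a distant point at which the dominant part of the mean score is parallel to the score of one subject. Continuous updating discounts that direction, so this part costs only about $m^2/p^2$ in $m\widetilde Q$. The remaining moments are fitted better than at $w^*$, with a saving proportional to $N$.

### 3.3 General Links and Bounded Predictors

The point just described has very large linear predictors. For a deterministic closed convex set $\Omega_0$ and a level $\bar\eta=\bar\eta_m$, consider instead
$$\Omega=\{w\in\Omega_0:\ \max_i\|X_iw\|_\infty\le\bar\eta\}. \tag{9}$$
We add identification and envelope conditions.

4. $\Omega_0$ lies between the balls of radii $1/L$ and $L$ about $w^*$, and $|\mathbb Eg^{(i)}(w)|\ge|w-w^*|/L$ on $\Omega_0$.
5. For each $w\in\Omega_0$, $\|X_iw\|_\infty\le\bar\eta-1$ w.o.p., and the moment bound in Condition 3 holds at $X_iw$. W.o.p., $\psi_i$ and its first three derivatives are bounded by $L$ on $[-\bar\eta,\bar\eta]^n$.

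**Theorem 3.** *Suppose Conditions 1–5 hold, $NL^{C_*}\le m$ and $\Lambda\le\sqrt m$. Then a TensorQIF estimator over (9) exists w.o.p., and every such estimator satisfies (5)–(7).*

**Remark 3.** Consider a regular linear model, or a logistic or Poisson model with $M_1=I$ and the same bounds on $X_i$ and $\mathbf C_0$. Let $|w^*|$ be bounded and let $\Omega_0$ be a ball of fixed radius about $w^*$. The conditions hold with $\bar\eta=(\log m)^{2/3}$ and $L=e^{C\bar\eta}=m^{o(1)}$. Condition 4 follows from the first score block because $\mu'>0$. Theorem 3 thus covers $N\le m^{1-\varepsilon}$ for every $\varepsilon>0$, including model (8). The exponent one is optimal, since uniform consistency over a ball requires $N=o(m)$ even in Gaussian linear regression.

## 4 Conclusion

Over regular linear models, unconstrained TensorQIF has critical dimension of order $m^{2/3}$. Bounding the linear predictors extends its range to nearly $m$ and also accommodates nonlinear links. The threshold is a worst-case statement, and particular designs may do better. We have not determined the threshold for minimization over a Frobenius ball of fixed radius, where Theorem 1 applies but Theorem 2 does not. Penalties with $\Lambda\gg\sqrt m$ are also outside our results.

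## Appendix

**Proof of Lemma 1.** Take an $m^{-C-1}$-net with log-cardinality $O(N\log m)$. By Bernstein's inequality, the deviation at a net point exceeds $L^C\sqrt\gamma\log m$ with probability at most $2\exp(-cN\log^2m)$. A union bound controls the whole net, and passing to other points costs at most $2/m$ w.o.p. □

**Proof of Lemma 2.** *Step 1: preliminary bounds.* Put $\beta=(w-w^*,\theta)$ and $Z_i=I_{d+1}\otimes X_i$. Let $\phi_i$ be the gradient of
$$(e,u)\mapsto2u^\top\psi_i(X_iw^*+e)-\{u^\top\psi_i(X_iw^*+e)\}^2 .$$
On the unit ball, $\phi_i$ and its first two derivatives are $\lesssim1$. The gradient of $\mathcal L$ is
$$F(\beta)=\frac1m\sum_iZ_i^\top\phi_i(Z_i\beta),$$
and
$$F(0)=\begin{pmatrix}0\\2g_m(w^*)\end{pmatrix},\qquad H:=\mathbb E\nabla F(0)=2\begin{pmatrix}0&\mathbf J_0^\top\\\mathbf J_0&-\mathbf C_0\end{pmatrix}.$$
Hölder's inequality gives $\|\mathbf C_0\|+\|\mathbf J_0\|\lesssim1$. Block inversion then gives $\|H^{-1}\|+\|\Sigma\|+\|\Sigma^{-1}\|\lesssim1$ and
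$$-H^{-1}F(0)=\big(\xi,\ \mathbf C_0^{-1}(g_m(w^*)+\mathbf J_0\xi)\big). \tag{10}$$

By Condition 2,
$$|Z_iv|\lesssim|v|\ \text{ if $v$ is independent of subject $i$},\qquad\max_i\|Z_i\|\lesssim\sqrt N. \tag{11}$$
Lemma 1 gives $\|m^{-1}\sum_iZ_i^\top Z_i\|\lesssim1$. Hence, simultaneously for all vectors $e_i$ and matrices $E_i$,
$$\Big|\frac1m\sum_iZ_i^\top e_i\Big|\lesssim\Big(\frac1m\sum_i|e_i|^2\Big)^{1/2},\qquad\Big\|\frac1m\sum_iZ_i^\top E_iZ_i\Big\|\lesssim\max_i\|E_i\|. \tag{12}$$
Next apply Lemma 1 to linear forms in $F(0)$ and bilinear forms in $\nabla F(0)$, after multiplying each summand by the indicator of its event in Condition 3. By Hölder's inequality, the indicators change the expectations by $O(m^{-D})$ for every $D$. We obtain
$$|F(0)|+\|\nabla F(0)-H\|\lesssim\sqrt\gamma. \tag{13}$$
In particular, (12) and (13) imply
$$\|\mathbf C_m(w)-\mathbf C_0\|+\|\nabla g_m(w)-\mathbf J_0\|\lesssim\sqrt\gamma\quad\text{whenever }\max_i|X_i(w-w^*)|\lesssim\sqrt\gamma. \tag{14}$$

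*Step 2: construction.* Let $\pi$ be the projection onto the ball of radius $\gamma^{1/4}$ about zero. Define
$$q_i(z)=\phi_i(z)-\phi_i(0)-\nabla\phi_i(0)z,\qquad\bar\phi_i(z)=\phi_i(0)+\nabla\phi_i(0)z+q_i(\pi z),$$
$$T(\beta)=\beta-H^{-1}\frac1m\sum_iZ_i^\top\bar\phi_i(Z_i\beta).$$
Define $T_i$ and $F_i$ by omitting summand $i$ from $T$ and $F$, keeping the factor $1/m$.

The function $q_i\circ\pi$ has Lipschitz constant $\lesssim\gamma^{1/4}$. By (11)–(13), the same is true of $T$ and all $T_i$. These maps are therefore global $1/2$-contractions w.o.p. Let $\hat\beta$ and $\hat\beta_i$ be the limits of their iterates from zero, with value zero if there is no limit. Note that $\hat\beta_i$ is independent of subject $i$.

Contraction gives $|\hat\beta|\le2|T(0)|\lesssim\sqrt\gamma$, and likewise $|\hat\beta_i|\lesssim\sqrt\gamma$. By (11), $|Z_i\hat\beta_i|\lesssim\sqrt\gamma$. Thus $\Delta_i=\hat\beta-\hat\beta_i$ satisfies
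$$|\Delta_i|\le2|T(\hat\beta_i)-T_i(\hat\beta_i)|\lesssim\sqrt N/m .$$
It follows that $|Z_j\Delta_i|\lesssim\gamma$ for all $i,j$. This gives first $\max_i|Z_i\hat\beta|\lesssim\sqrt\gamma$ and then $\max_{i,j}|Z_j\hat\beta_i|\lesssim\sqrt\gamma$. The projection is therefore inactive, and $F(\hat\beta)=F_i(\hat\beta_i)=0$. Setting $(\tilde w-w^*,\tilde\theta)=\hat\beta$ proves (3).

Put $\rho=\hat\beta-T(0)$ and $\rho_i=\hat\beta_i-T_i(0)$. Expanding the two equations about zero and using (11)–(13) yields
$$|\rho|+|\rho_i|\lesssim\gamma. \tag{15}$$

*Step 3: the influence of one subject.* The symmetric matrix $H_i=\nabla F_i(\hat\beta_i)$ is independent of subject $i$, and $\|H_i-H\|\lesssim\sqrt\gamma$. Let $D_i=\max_{j\ne i}|Z_j\Delta_i|$. Expanding $F_i$ about $\hat\beta_i$ gives
$$\Delta_i=-\frac1mH_i^{-1}Z_i^\top\phi_i(Z_i\hat\beta)+e_i,\qquad|e_i|\lesssim\Big(\frac1m\sum_{j\ne i}|Z_j\Delta_i|^4\Big)^{1/2}\lesssim D_i\frac{\sqrt N}m .$$
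For $j\neq i$, applying (11) to the columns of $H_i^{-1}Z_j^\top$ gives $\|Z_jH_i^{-1}Z_i^\top\|\lesssim\sqrt N$. Hence $D_i\lesssim\sqrt N/m+\gamma D_i$. So $D_i\lesssim\sqrt N/m$ and $|e_i|\lesssim\gamma/m$. Now
$$\rho-\rho_i=\frac1m(H^{-1}-H_i^{-1})Z_i^\top\phi_i(Z_i\hat\beta)-\frac1mH^{-1}Z_i^\top\{\phi_i(Z_i\hat\beta)-\phi_i(0)\}+e_i .$$
Pad $\alpha$ with zeros, and apply (11) to $(H^{-1}-H_i^{-1})\alpha$ and $H^{-1}\alpha$. This shows that, w.o.p.,
$$|\alpha^\top(\rho-\rho_i)|\le\ell:=L^C\sqrt\gamma/m. \tag{16}$$

*Step 4: concentration.* Let $\delta_m$ consist of the first $N$ coordinates of $\mathbb E[\rho1\{|\rho|\le1\}]$. By (15), $|\delta_m|\lesssim\gamma$. Put $f=\alpha^\top\rho1\{|\rho|\le1\}$, and define $f_i$ from $\rho_i$ in the same way.

Let $\mathbb E_i$ denote conditional expectation given the first $i$ subjects. The martingale differences of $f$ are
$$Y_i=(\mathbb E_i-\mathbb E_{i-1})(f-f_i).$$
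We have $|f-f_i|\le2$ always and $|f-f_i|\le\ell$ w.o.p. Markov's inequality, applied to the conditional probabilities of the exceptional event, gives $|Y_i|\le3\ell$ w.o.p.

Put $Y_i'=Y_i1\{|Y_i|\le3\ell\}$. Since $\mathbb E_{i-1}Y_i=0$, the same argument gives $|\mathbb E_{i-1}Y_i'|\le m^{-2}$ w.o.p. Azuma's inequality for $Y_i'-\mathbb E_{i-1}Y_i'$ now yields
$$|f-\mathbb Ef|\lesssim\ell\sqrt m+1/m\lesssim\sqrt N/m .$$
Together with (10), this proves (4). □

**A comparison inequality.** Put $h(w)=g_m(w)-\mathbf C_m(w)\tilde\theta$. Stationarity gives $h(\tilde w)=0$, $\nabla_w\mathcal L(\tilde w,\tilde\theta)=0$ and
$$\widetilde Q(\tilde w)=\mathcal L(\tilde w,\tilde\theta)=\tilde\theta^\top\mathbf C_m(\tilde w)\tilde\theta. \tag{17}$$
For any positive $B\ge\|\mathbf C_m(w)\|$, choosing $\theta=\tilde\theta+h(w)/B$ in (1) gives
$$\widetilde Q(w)\ge\mathcal L(w,\tilde\theta)+|h(w)|^2/B. \tag{18}$$

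**Proof of Theorem 1.** All bounds hold w.o.p. The constants $c,C$ depend only on $\sigma$ and the basis matrices, and not on $c_\sigma$. Put $\kappa=1+N^2/m$ and $N'=N+\log^2m$.

*Step 1: bounds without logarithmic loss.* We use a standard rearrangement argument; compare Adamczak et al. (2010). For a unit vector $v$ and a set $I$ of $l$ subjects,
$$\mathbb E\exp\Big(\sum_{i\in I}|X_iv|^2/\sigma^2\Big)\le2^l .$$
Take a union bound over $l$, over the at most $(em/l)^l$ such sets, and over a $1/4$-net of the sphere with at most $9^N$ points. For all $I$ simultaneously, this gives
$$\Big\|\sum_{i\in I}X_i^\top X_i\Big\|\le C\{N'+l\log(em/l)\}.$$
The $l$th largest of the numbers $|X_iv|^2$ is therefore at most $C\{N'/l+\log(em/l)\}$. Squaring and summing over $l$,
$$\sup_{|v|=1}\frac1m\sum_i|X_iv|^4\le C\kappa. \tag{19}$$

Unit linear forms of $g^{(i)}(w^*)$ have sub-exponential norm at most $C$. Bernstein's inequality on a $1/2$-net thus gives $|g_m(w^*)|^2\le CN'/m$. In this model $\|H^{-1}\|+\|\mathbf C_0\|\le C$. The bound $|\hat\beta|\le2|T(0)|$, together with (14), (17) and $h(\tilde w)=0$, therefore gives
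$$|\tilde w-w^*|^2+|g_m(\tilde w)|^2+\widetilde Q(\tilde w)\le CN'/m. \tag{20}$$

Write $\Delta=w-\tilde w$ and $t=|\Delta|$. With $U_i=(M_1^\top X_i,\dots,M_d^\top X_i)$, the score is $g^{(i)}(w)=U_i^\top(y_i-X_iw)$. For all $w$,
$$|g_m(w)-g_m(\tilde w)|\ge ct,\qquad\|\mathbf C_m(w)\|\le C(1+\kappa t^2). \tag{21}$$
The first bound follows from $M_1=I$ and Lemma 1. The second follows from (14), (19) and the Cauchy–Schwarz inequality.

*Step 2: the region $\kappa t^2\le1$.* The function $\mathcal L(\cdot,\tilde\theta)$ is quadratic and stationary at $\tilde w$. Hence, for every $w$,
$$\mathcal L(w,\tilde\theta)=\widetilde Q(\tilde w)-\frac1m\sum_i\{(U_i\tilde\theta)^\top X_i\Delta\}^2. \tag{22}$$
By (3), the subtracted term is $\lesssim\gamma t^2$. Since $\max_i|y_i-X_i\tilde w|\lesssim1$, we can also write
$$\{\mathbf C_m(w)-\mathbf C_m(\tilde w)\}\tilde\theta=\frac1m\sum_iU_i^\top e_i,\qquad|e_i|\lesssim\sqrt\gamma\,(|X_i\Delta|+|X_i\Delta|^2).$$
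By (12) and (19), this vector has norm $\lesssim\sqrt\gamma(t+\sqrt\kappa t^2)\le2\sqrt\gamma\,t$. Thus $|h(w)|\ge ct$, and (18) gives
$$\widetilde Q(w)\ge\widetilde Q(\tilde w)+ct^2. \tag{23}$$

*Step 3: the region $\kappa t^2\ge1$.* We have $\kappa N'/m\le c_\sigma^3+o(1)$. If $c_\sigma$ is small, (20) and (21) give $|g_m(w)|\ge ct$. Therefore
$$\widetilde Q(w)\ge|g_m(w)|^2/\|\mathbf C_m(w)\|\ge c/\kappa .$$
On the other hand, $R(\tilde w)\le R(w^*)+C\sqrt{N'}\le2m^{2/3}$. Hence
$$\kappa\{\widetilde Q(\tilde w)+R(\tilde w)/m\}\le Cc_\sigma^3+2c_\sigma^2+o(1).$$
For small $c_\sigma$, every point of this region has a larger objective than $\tilde w\in\Omega$.

*Step 4: conclusion.* By lower semicontinuity a minimizer exists, and every minimizer lies in the region of Step 2. There (23) gives $ct^2\le\Lambda t/m$, so
$$|\hat w-\tilde w|\lesssim\Lambda/m. \tag{24}$$
Since $\Lambda\le\sqrt m$, (3), (11) and (24) give
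$$|\hat w-w^*|+\max_i|X_i(\hat w-w^*)|\lesssim\sqrt\gamma .$$
With (14), this proves (5). Equations (4) and (24) prove (6). The variable $\alpha^\top\xi$ is an average of centered i.i.d. terms with variance $\alpha^\top\Sigma\alpha\ge L^{-C}$ and third absolute moment at most $L^C$. The Berry–Esseen theorem and (6) give (7).

Finally, reversing the signs of all $s_i$, or of all $X_i$, replaces $T(\beta)$ by $-T(-\beta)$. It therefore replaces $\rho$ by $-\rho$. Under either symmetry, $\delta_m=0$. □

**Proof of Theorem 2.** *Step 1: the objective near the truth.* Let $g_{m,2}$ be the second block of $g_m(w^*)$. By (10) and (15),
$$|\tilde\theta-(0,\mathbf D^{-1}g_{m,2})|\lesssim\gamma .$$
The variable $g_{m,2}^\top\mathbf D^{-1}g_{m,2}$ has mean $\gamma$ and variance $O(N/m^2+N^2/m^3)$. Hence (14) and (17) give $\widetilde Q(\tilde w)=\gamma(1+o_p(1))$. Also $|\tilde\theta|^2\le2\gamma$ with probability tending to one.

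Apply Lemma 1 to $\min(|U_i\vartheta|^2,L^C)|X_iv|^2$ for $|\vartheta|,|v|\le1$. The expectations are bounded by an absolute constant, so the empirical means are uniformly bounded by one too. By (3), the truncation is inactive at $\vartheta=\tilde\theta/\sqrt{2\gamma}$ when the exponent of $L$ is large enough. Equations (1) and (22) now give, for all $w$,
$$\widetilde Q(w)\ge\gamma\{1-o_p(1)-C|w-\tilde w|^2\}.$$
Thus there is an absolute $r>0$ such that, with probability tending to one,
$$\inf_{|w-w^*|\le r}m\widetilde Q(w)\ge0.95N. \tag{25}$$

*Step 2: a competing point.* Let $\mathsf A,\mathsf B,\mathsf C$ have rows $a_i^\top,b_i^\top,c_i^\top$. By Lemma 1, both
$$S=\mathsf A^\top\mathsf A/m\qquad\text{and}\qquad S'=\frac2m\sum_i\epsilon_ia_ia_i^\top$$
equal $I+o_p(1)$ in operator norm. Let $j$ be the first index with $\epsilon_j=0$, and set
$$u=\frac{S^{-1}a_j}{|S^{-1}a_j|},\qquad\omega=\frac1{a_j^\top S^{-1}a_j}=\frac{1+o_p(1)}p .$$
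Then
$$Su=\omega\,a_j(a_j^\top u). \tag{26}$$

Given $\mathsf A$ and the $\epsilon_i$, we have $\mathsf A^\top\mathsf B=(mS')^{1/2}G$, where $G$ is a $4k\times k$ standard Gaussian matrix. By the theorem of Marchenko and Pastur (1967), the empirical distribution of the singular values of $G/\sqrt k$ converges in probability to a law with support $[1,3]$. The two smallest singular values of $G$ are therefore at most $(1+o_p(1))\sqrt k$. In the span of the corresponding right singular vectors, choose a unit vector $v$ orthogonal to $\mathsf B^\top\mathsf Au$. Then
$$u^\top\mathsf A^\top\mathsf Bv=0,\qquad|\mathsf A^\top\mathsf Bv|^2\le(1+o_p(1))mk. \tag{27}$$
Both $u$ and $v$ are independent of the errors. Put $t=m^{1/4}$ and $w^\dagger=w^*+(tu,3v)\in\Omega$.

The residuals at $w^\dagger$ are
$$r_{i1}=s_{i1}-3c_i^\top v-t\,a_i^\top u,\qquad r_{i2}=s_{i2}-3b_i^\top v .$$
An invertible linear transformation of the scores leaves $\widetilde Q$ unchanged. We may therefore compute $\widetilde Q(w^\dagger)$ from
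$$z_i=\Big(-\frac{a_ir_{i1}}t,\ -\frac{c_ir_{i1}+b_ir_{i2}}t,\ -\frac{c_ir_{i2}+b_ir_{i1}}t,\ \frac{a_ir_{i2}}{\sqrt{10}}\Big).$$
Dropping the terms that carry a factor $1/t$ leaves
$$z_i^0=\big(a_i(a_i^\top u),\ c_i(a_i^\top u),\ b_i(a_i^\top u),\ a_ir_{i2}/\sqrt{10}\big).$$

*Step 3: the mean score.* The empirical Gram matrices of the covariates have norm $O_p(1)$, so the averages of $z_i$ and $z_i^0$ differ by $O_p(1/t)$. Because $b_j=c_j=0$, (26) gives
$$\omega z_j=(Su,0,0,0)+O_p(p^{-1/2}).$$
Both errors are $o_p(\sqrt\gamma)$, since $N\ge2m^{2/3}$. Writing $\mathsf s=(s_{i2})_{i\le m}$, we obtain
$$\frac1m\sum_iz_i=\omega z_j+x,\qquad x=x^0+o_p(\sqrt\gamma),$$
where
$$x^0=\frac1m\Big(0,\ \mathsf C^\top\mathsf Au,\ \mathsf B^\top\mathsf Au,\ \frac{\mathsf A^\top(\mathsf s-3\mathsf Bv)}{\sqrt{10}}\Big).$$

Given $\mathsf A$ and the $\epsilon_i$, each of $|\mathsf C^\top\mathsf Au|^2$ and $|\mathsf B^\top\mathsf Au|^2$ has the law of $m(u^\top S'u)\chi_k^2$. Given all covariates, $\mathsf A^\top\mathsf s\sim\mathcal N(0,mS)$. Its squared norm is $mp(1+o_p(1))$, and its inner product with $\mathsf A^\top\mathsf Bv$ is $O_p(m\sqrt k)$. With (27), these facts give
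$$m|x^0|^2\le\Big(2k+\frac{4k+9k}{10}\Big)(1+o_p(1))=3.3k\,(1+o_p(1)). \tag{28}$$

*Step 4: the weight matrix.* For deterministic unit vectors $u,v$, direct calculation gives
$$\Gamma(u,v):=\mathbb Ez_i^0z_i^{0\top}=\begin{pmatrix}I+2uu^\top&0&0&0\\0&I&0&0\\0&0&I&-\frac3{\sqrt{10}}vu^\top\\0&0&-\frac3{\sqrt{10}}uv^\top&I\end{pmatrix}\succeq\Big(1-\frac3{\sqrt{10}}\Big)I .$$
For fixed $B$, apply Lemma 1 to $\min\{(\vartheta^\top z_i)^2,B\}$, indexed by the unit vectors $\vartheta,u,v$. The fourth moments of $\vartheta^\top z_i$ are uniformly bounded, so the expectation is at least $\vartheta^\top\Gamma\vartheta-C/t-C/B$. Omitting subject $j$ costs at most $B/m$. Since $B$ is arbitrary and the bound is uniform, our random $u,v$ satisfy
$$\hat\Gamma:=\frac1m\sum_{i\ne j}z_iz_i^\top\succeq(1-o_p(1))\,\Gamma(u,v).$$

The matrix $\Gamma$ is the identity on the orthogonal complement of $(u,0,0,0)$, $(0,0,v,0)$ and $(0,0,0,u)$. By (27), the components of $x^0$ along these vectors are $0$, $0$ and
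$$u^\top\mathsf A^\top\mathsf s/(m\sqrt{10})=O_p(m^{-1/2})=o_p(\sqrt\gamma).$$
Hence $x^\top\hat\Gamma^{-1}x\le|x^0|^2+o_p(\gamma)$.

*Step 5: comparison.* By (1),
$$\widetilde Q(w^\dagger)=\max_\theta\Big\{2\omega\theta^\top z_j-\frac{(\theta^\top z_j)^2}m+2\theta^\top x-\theta^\top\hat\Gamma\theta\Big\}\le m\omega^2+x^\top\hat\Gamma^{-1}x .$$
Since $p\ge1.6m^{2/3}$, we have $m^2/p^2\le p/1.6^3<k$. Together with (28), this gives
$$m\widetilde Q(w^\dagger)\le(4.3+o_p(1))k=(0.86+o_p(1))N .$$
Finally, $R(w^\dagger)=O(\sqrt N\,m^{1/4})=o(N)$. By (25) and $R\ge0$, the point $w^\dagger$ has a smaller objective than every point within distance $r$ of $w^*$, with probability tending to one. □

**Proof of Theorem 3.** The set (9) is compact and convex. By (3) and Conditions 4 and 5, it contains $\tilde w$ w.o.p., so a minimizer exists. Condition 5, (3) and (12) give, uniformly on $\Omega$,
$$\|\mathbf C_m(w)\|\lesssim1,\qquad\|\nabla_w^2\mathcal L(w,\tilde\theta)\|+\|\nabla_w\{\mathbf C_m(w)\tilde\theta\}\|\lesssim\sqrt\gamma. \tag{29}$$
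The second bound holds because every summand contains a factor $(I_d\otimes X_i)\tilde\theta$.

In $g^{(i)}$ and $\nabla g^{(i)}$, clip the arguments of $\psi_i$ and $\nabla\psi_i$ to $[-\bar\eta,\bar\eta]^n$. Then multiply by the indicator of the derivative bound in Condition 5. Call the resulting expectations $\bar g(w)$ and $\bar J(w)$. W.o.p. these modifications have no effect on $\Omega$. Lemma 1, applied on $\Omega_0$, therefore gives
$$\sup_{w\in\Omega}\big\{|g_m(w)-\bar g(w)|+\|\nabla g_m(w)-\bar J(w)\|\big\}\lesssim\sqrt\gamma .$$
By Hölder's inequality and Conditions 2 and 5, $\bar J$ is $L^C$-Lipschitz. For the same reasons, $|\bar g(w)-\mathbb Eg^{(i)}(w)|\le1/m$ on $\Omega_0$ and $\|\bar J(w^*)-\mathbf J_0\|\le1/m$.

Let $w\in\Omega$ and $t=|w-\tilde w|$. We claim that
$$|g_m(w)-g_m(\tilde w)|\ge t/(2L).$$
If $t\ge\gamma^{1/4}$, this follows from Condition 4 and $|g_m(\tilde w)|+|\tilde w-w^*|\lesssim\sqrt\gamma$. If $t<\gamma^{1/4}$, then $\|\nabla g_m-\mathbf J_0\|\lesssim\gamma^{1/4}$ on the segment from $\tilde w$ to $w$, and the claim follows from Condition 1.

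By (29), we now have $|h(w)|\ge t/(4L)$ and $\mathcal L(w,\tilde\theta)\ge\widetilde Q(\tilde w)-L^C\sqrt\gamma\,t^2$. So (18) and (2) give
$$\widetilde Q(w)\ge\widetilde Q(\tilde w)+L^{-C}t^2\qquad\text{for all }w\in\Omega .$$
This implies (24) for every minimizer. Step 4 of the proof of Theorem 1 then gives (5)–(7). □

**Proof of the example in Remark 2.** Use the basis of Section 3.2, and let $m^{1/3}\le N\le c_\sigma m^{2/3}$. Let $X_i$ have rows $x_i^\top$ and $0$, where $x_i$ has first coordinate one and independent standard normal remaining coordinates. Let $s_i$ have a fixed bounded law, independent of $x_i$, with mean zero, covariance $I$ and $\nu=\mathbb Es_{i1}s_{i2}^2\ne0$. Then $\mathbf C_0=I$ and $\mathbf J_0=-(I,0)^\top$.

Denote sample averages by bars, and write $\Delta=\tilde w-w^*$ and $\tilde\theta=(\theta_1,\theta_2)$. The weights $\pi_i=1-\tilde\theta^\top g^{(i)}(\tilde w)$ tend to one uniformly. Stationarity in $w$ reads $\sum_i\pi_ix_ix_i^\top\theta_1=0$, so $\theta_1=0$. Stationarity in the first coordinate of $\theta_1$ then gives
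$$\bar x^\top\Delta=\bar s_1-\theta_2^\top\overline{xs_1s_2}+\theta_2^\top\overline{s_2xx^\top}\Delta .$$
By (10) and (15), $|\Delta-\overline{xs_1}|+|\theta_2-\overline{xs_2}|\lesssim\gamma$. Lemma 1 therefore yields
$$\Delta_1-\bar s_1=-\overline{xs_2}^{\,\top}\overline{xs_1s_2}-(\bar x-\mathbb Ex_i)^\top\overline{xs_1}+o_p(\gamma).$$
The two inner products have means $\nu\gamma$ and $0$, and variances $O(N/m^2+N^2/m^3)=o(\gamma^2)$. Since $\xi_1=\bar s_1$, comparison with (4) gives $(\delta_m)_1=-\nu\gamma(1+o(1))$. □

## References

Adamczak R, Litvak AE, Pajor A, Tomczak-Jaegermann N (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, 23: 535–561.

Chang J, Chen SX, Chen X (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *Journal of Econometrics*, 185: 283–304.

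Chen K, Xu T, Liang G, Tong Q, Song M, Bi J (2022). An effective tensor regression with latent sparse regularization. *Journal of Data Science*, 20: 228–252.

Cho H, Qu A (2013). Model selection for correlated data with diverging number of parameters. *Statistica Sinica*, 23: 901–927.

El Karoui N, Bean D, Bickel PJ, Lim C, Yu B (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110: 14557–14562.

Fang EX, Ning Y, Li R (2020). Test of significance for high-dimensional longitudinal data. *Annals of Statistics*, 48: 2622–2645.

Hansen LP, Heaton J, Yaron A (1996). Finite-sample properties of some alternative GMM estimators. *Journal of Business & Economic Statistics*, 14: 262–280.

Lei L, Bickel PJ, El Karoui N (2018). Asymptotics for high dimensional regression M-estimates: Fixed design results. *Probability Theory and Related Fields*, 172: 983–1079.

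Lin L, Su F, Mou W, Ding P, Wainwright MJ (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Louart C (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Marchenko VA, Pastur LA (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1: 457–483.

Moreira MJ, Newey WK, Sharifvaghefi M (2026). An algebraic approach to continuously updating GMM: Estimation and inference. arXiv:2609.36445.

Newey WK, Smith RJ (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72: 219–255.

Newey WK, Windmeijer F (2009). Generalized method of moments with many weak moment conditions. *Econometrica*, 77: 687–719.

Qu A, Lindsay BG, Li B (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika*, 87: 823–836.

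Wang L, Xue L, Qu A, Liang H (2014). Estimation and model selection in generalized additive partial linear models for correlated data with diverging number of covariates. *Annals of Statistics*, 42: 592–624.
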